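# Adaptive Confidence Forfeits the Cooperation Gain of Single-Bit Diffusion for Long Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**—In single-bit diffusion, each node broadcasts one bit per iteration, rebuilds its neighbors' estimates from their bits, and mixes them with its own estimate through a confidence parameter. Sayin and Kozat proposed tuning this parameter by a stochastic gradient mixture rule. We ask what performance this rule eventually selects, and we answer for long filters with white Gaussian data. For fixed confidence, we derive the steady-state mean-square deviation (MSD) to first order in the step size. A suitable design on $N$ nodes comes arbitrarily close to the $N$-fold gain of full diffusion. The adaptive rule loses all of this gain, because it raises a node's trust in its neighbors for as long as cooperation helps. Below an explicit step-size threshold, on every network and for every mixture step size, the network MSD is asymptotically no smaller than without cooperation. For arbitrary stable step sizes, the limiting learning curves show that no node loses, some node gains nothing, and on a symmetric network no node gains.

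**Index Terms**—Adaptive combination, compressed diffusion, distributed network, performance analysis.

## I. Introduction

A network of $N$ nodes with equally good data can reduce the steady-state MSD of the least-mean-square (LMS) algorithm by a factor of $N$ by exchanging estimates [3], [4]. Single-bit diffusion aims at this gain with one transmitted bit per node and iteration [1], [2]. Each node announces the sign of a random projection of its reconstruction error, and its neighbors use that sign to update a copy of its estimate.

Since the copies are noisy, Sayin and Kozat [1] introduce a *confidence parameter* $\delta$ that shifts weight toward the local estimate. They adapt $\delta$ by the convex mixture rule of [5] and report improved convergence in simulation. Their analysis concerns fixed weights. It leaves a natural question: *does the adaptation find a good value of $\delta$?* The guarantees of [5] do not apply, since the mixture is fed back into the estimates being mixed.

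Several lines of work are close to this question. The single-bit analysis in [1] uses approximations based on Price's theorem and determines the steady state implicitly. Later rigorous analyses of compressed diffusion [6]–[8] use fixed combination weights and unbiased compressors, whereas the sign update is biased. Mixtures with feedback appear in [3] for networks and in [9] for a single node. In [10], the authors observe numerically that feedback makes the estimates almost perfectly correlated and hampers the learning of combination weights. The protocols in [10] and [11] therefore keep a separate local filter. Related inefficiencies of myopic optimization are known in social learning [12] and in step-size tuning [13]. To our knowledge, no earlier work determines the performance that the adaptive confidence rule selects.

We show that it selects the performance of no cooperation. Our contributions are as follows: 1) we give an exact energy relation that identifies the rule as an integrator; 2) we obtain the first-order steady-state MSD for fixed confidence, with no Gaussian approximation of the errors; 3) we prove that adaptation loses the whole cooperation gain for small step sizes, which can cost a factor arbitrarily close to $N$; 4) we extend the conclusion to all stable step sizes on symmetric networks. Our tools are drift arguments in the manner of [14] and differential equations for inner products in the manner of [15], [16].

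Section II states the algorithm, and Section III derives the energy relation. Section IV treats fixed confidence. Sections V and VI treat adaptive confidence. Section VII evaluates an example, and Section VIII concludes. The longer proofs are in the appendices.

**Notation:** Vectors are real columns, and $\|\cdot\|$ is the Euclidean norm. We write $E_t$ for expectation given everything before iteration $t$. When indices are dropped, a prime marks time $t+1$, and $\Delta F=F'-F$. Time averages are $\langle F\rangle=\frac1T\sum_{t<T}E[F_t]$. Constants $C$ may change from line to line and never depend on the filter length $M$ or the horizon $T$.

## II. Single-Bit Diffusion and the Confidence Parameter

Node $i$ observes
$$d_{i,t}=u_{i,t}^Tw_o+v_{i,t},\qquad w_o\in\mathbb R^M. \tag{1}$$
The regressors $u_{i,t}$ and the projection vectors $c_{i,t}$ are $\mathcal N(0,I_M)$, and $v_{i,t}$ is $\mathcal N(0,\sigma_i^2)$ with $\sigma_i>0$. All these variables are independent, as in the analysis of [1].

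The combination matrix $\Gamma=[\gamma_{ij}]$ is nonnegative with unit row sums, and $\Gamma_C$ is its off-diagonal part. We assume $b_i=1-\gamma_{ii}>0$. Let $P=[p_{ij}]$, where $p_{ij}=\gamma_{ij}/b_i$ for $j\ne i$ and $p_{ii}=0$.

With $e_{i,t}=d_{i,t}-u_{i,t}^Tw_{i,t}$, the algorithm of [1] is
$$\phi_{i,t+1}=w_{i,t}+\mu u_{i,t}e_{i,t}, \tag{2}$$
$$a_{i,t+1}=a_{i,t}+\eta\,c_{i,t}\,\mathrm{sign}\big(c_{i,t}^T(\phi_{i,t+1}-a_{i,t})\big), \tag{3}$$
$$w_{i,t}=\delta_{i,t}\phi_{i,t}+(1-\delta_{i,t})\hat\phi_{i,t},\qquad \hat\phi_{i,t}=\gamma_{ii}\phi_{i,t}+\sum_{j\ne i}\gamma_{ij}a_{j,t}. \tag{4}$$
The confidence $\delta_{i,t}$ is either fixed or equal to $1/(1+e^{-\alpha_{i,t}})$, where
$$\alpha_{i,t+1}=\alpha_{i,t}+\nu\,e_{i,t}\,u_{i,t}^T(\phi_{i,t}-\hat\phi_{i,t})\,\delta_{i,t}(1-\delta_{i,t}). \tag{5}$$
The mixture step size $\nu>0$ is called $\mu_{\rm cvx}$ in [1].

We fix the network and $\nu$, and use the scaling that keeps the LMS and reconstruction errors of order one:
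$$\mu=\bar\mu/M,\qquad \eta=\bar\eta/M,\qquad 0<\bar\mu<2,\quad \bar\eta>0. \tag{6}$$
The initial vectors $\phi_{i,0}$ and $a_{i,0}$ are deterministic and lie within a fixed distance $R_0$ of $w_o$. The performance measure is $\mathrm{MSD}_i=\langle\|w_i-w_o\|^2\rangle$, and its average over the nodes is the network MSD.

By the *long-filter limit* we mean $M\to\infty$ and $T/M\to\infty$ at any relative speed. This includes passing to the steady state first. Without cooperation, the limit of $\mathrm{MSD}_i$ is
$$m_i=\bar\mu^2\sigma_i^2/\lambda,\qquad \lambda=\bar\mu(2-\bar\mu). \tag{7}$$

## III. Deviation Model and Energy Relation

Define the deviations
$$x_i=w_i-w_o,\quad y_i=\phi_i-w_o,\quad r_i=a_i-w_o,$$
$$z_i=\sum_jp_{ij}r_j,\quad D_i=z_i-y_i,\quad \xi_i=y_i-r_i.$$
Thus $z_i$ is the error in what node $i$ hears from its neighbors. The node gives it the weight $\theta_i=b_i(1-\delta_i)$, and we call $k_i=M\theta_i$ the node's *trust*. We also set $g=\bar\eta\sqrt{2/\pi}$. At each node, (2), (4) and (5) become
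$$x=y+\theta D,\qquad y'=x+\mu ue,\qquad e=v-u^Tx,\qquad \Delta\alpha=-\nu\delta\theta\,e\,u^TD. \tag{8}$$

**Lemma 1:** *Let $\lambda_M=\lambda-2\bar\mu^2/M$. At every node and time,*
$$E_t\Delta\Big(\|y\|^2-\frac2\nu\alpha\Big)=\frac{\bar\mu^2\sigma^2-\lambda_M\|x\|^2}{M}+2\theta(1-\delta)x^TD-\theta^2\|D\|^2. \tag{9}$$

*Proof:* Gaussian moments give $E_t[ue]=-x$ and $E_t\|ue\|^2=(M+2)\|x\|^2+M\sigma^2$. Hence
$$E_t\|y'\|^2=\|x\|^2+(\bar\mu^2\sigma^2-\lambda_M\|x\|^2)/M,\qquad E_t\Delta\alpha=\nu\delta\theta\,x^TD.$$
Now substitute $\|x\|^2=\|y\|^2+2\theta x^TD-\theta^2\|D\|^2$. $\square$

**Remark 3.1:** While the trust and the deviations are bounded, the right side of (9) is $\lambda(m-\|x\|^2)/M+O(M^{-2})$. Also, changes in $-\alpha$ are nearly changes in $\log k$. The logarithm of the trust therefore accumulates the node's gain over non-cooperative LMS, and a lasting gain would force the trust to grow exponentially. The work below is to show that such growth cannot be sustained.

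We first establish that there is a gain to lose.

## IV. Steady-State Analysis for Fixed Confidence

**Theorem 1:** *Fix $\chi>0$ and let $\delta_{i,t}=1-\chi\mu$ for all $i,t$. Put $H=I+\chi(I-\Gamma)$, and let the $N\times N$ matrix $\Sigma$ solve*
$$H\Sigma+\Sigma H^T=\mathrm{diag}\{\sigma_i^2\}+\Big(\frac{\pi\bar\eta\chi}{4}\Big)^2\Gamma_C\Gamma_C^T. \tag{10}$$
*For $\bar\mu\le1$, in the long-filter limit,*
$$\limsup\big|\mathrm{MSD}_i-\bar\mu\Sigma_{ii}\big|\le C\bar\mu^{3/2},$$
*where $C$ does not depend on $\bar\mu$.*

*Proof:* See Appendix B. $\square$

**Corollary 1:** *Let $\Gamma$ be symmetric and irreducible, and let $\sigma_i=\sigma$, so that $m_i=m$. Put $\rho=\pi\bar\eta/(4\sigma)$. In the long-filter limit, the network MSD is $m[J(\chi)+O(\sqrt{\bar\mu})]$, where*
$$J(\chi)=\frac1N\mathrm{Tr}\big[H^{-1}(I+\rho^2\chi^2\Gamma_C^2)\big]. \tag{11}$$
*If $\lambda_2$ is the smallest nonzero eigenvalue of $I-\Gamma$, then*
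$$\min_\chi J(\chi)\le \frac1N+2(\rho/\lambda_2)^{2/3}. \tag{12}$$

*Proof:* Multiply (10) by $H^{-1}$ and take the trace to get (11). Since $\|\Gamma_C\|\le1$, we have $J(\chi)\le1/N+1/(\chi\lambda_2)+\rho^2\chi^2$. Take $\chi=(\lambda_2\rho^2)^{-1/3}$. $\square$

**Remark 4.1:** In an eigenbasis of $\Gamma$, each term of (11) is convex in $\chi$. Also, $J(0)=1$, $J'(0)<0$ and $J(\infty)=\infty$. Hence there is a unique *break-even* value $\chi>0$ with $J(\chi)=1$. At this value, the injected reconstruction noise exactly cancels the benefit of averaging.

## V. Adaptive Confidence with Small Step Sizes

We now switch on the update (5). In this section we assume
$$m_i<\beta_i^2\ \text{ for all } i,\qquad \beta_i=\bar\eta\sqrt{\pi/8}\,\sum_jp_{ij}^2. \tag{13}$$
We will see that $\beta_i$ is a floor on $\|z_i\|$. Condition (13) thus makes the reconstructions less accurate than stand-alone LMS, which is the situation that motivates the confidence parameter. For any network and any $\bar\eta$, it holds for all sufficiently small $\bar\mu$.

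**Theorem 2:** *Assume (13), and let $\nu>0$ be arbitrary.*

*(a) For any initial confidences, in the long-filter limit,*
$$\liminf\ \frac1N\sum_i\mathrm{MSD}_i\ \ge\ \frac1N\sum_im_i.$$

*(b) Suppose $k_{i,0}\le R_0$, and let $T=\lfloor\tau M\rfloor$ with $\tau$ fixed and sufficiently large. With probability tending to one as $M\to\infty$,*
$$\Big|\frac1T\sum_{t<T}\|x_{i,t}\|^2-m_i\Big|\le C\,\frac{\log\tau}{\tau},$$
*where $C$ does not depend on $\tau$.*

*Proof:* See Appendix C. $\square$

**Corollary 2:** *Consider any network as in Corollary 1 and any $\varepsilon>0$. There are $\bar\eta$ and $\chi$ such that, for all sufficiently small $\bar\mu$ and all $\nu>0$, the following holds in the long-filter limit. Start every node at $\delta=1-\chi\mu$. If the confidences are held fixed, the network MSD is at most $(1/N+\varepsilon)m$. If they are adapted by (5), it is at least $m$.*

*Proof:* Choose $\bar\eta$ and $\chi$ by (12) so that $J(\chi)\le1/N+\varepsilon/2$. For small $\bar\mu$, apply Corollary 1 and Theorem 2(a). $\square$

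**Remark 5.1:** The customary clipping of $\alpha$ to a fixed interval does not help. The proof of part (a) applies to any causal rule that keeps $1-\delta$ above a positive constant independent of $M$.

Next, we show that the effect persists without (13).

## VI. Adaptive Confidence with Arbitrary Step Sizes

Let $G$ be the Gram matrix of $y_1,\dots,y_N,r_1,\dots,r_N$. Suppose that its initial value and the initial trusts $k_{i,0}>0$ do not depend on $M$, and that $\phi_{i,0}\ne a_{i,0}$. Appendix D shows that, on the time scale $\tau=t/M$, the pair $(G,k)$ converges as $M\to\infty$ to the solution of
$$\dot G=BG+GB^T+\begin{bmatrix}\bar\mu^2\,\mathrm{diag}\{\sigma_i^2+\|y_i\|^2\}&0\\0&\bar\eta^2I\end{bmatrix},\qquad B=\begin{bmatrix}-\bar\mu I-K&KP\\ \Omega&-\Omega\end{bmatrix}, \tag{14}$$
$$\dot k_i=-\nu k_i^2\,y_i^TD_i. \tag{15}$$
Here $K=\mathrm{diag}\{k_i\}$ and $\Omega=\mathrm{diag}\{g/\|\xi_i\|\}$, and all norms and inner products are read from $G$. Relation (9) becomes
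$$\dot W_i=\lambda(m_i-\|y_i\|^2),\qquad W_i=\|y_i\|^2+\frac2\nu\log k_i. \tag{16}$$

**Theorem 3:** *Let $\bar\mu\in(0,2)$, $\bar\eta>0$ and $\nu>0$ be arbitrary, and let $T=\lfloor\tau M\rfloor$. As $M\to\infty$, the averages $\frac1T\sum_{t<T}\|x_{i,t}\|^2$ and $\frac1T\sum_{t<T}x_{i,t}^Tz_{i,t}$ converge in probability to deterministic values $\mathcal M_i(\tau)$ and $\mathcal C_i(\tau)$. For large $\tau$:*

*(a) No node loses: $\mathcal M_i(\tau)\le m_i+C\tau^{-1}\log\tau$ for all $i$.*

*(b) Some node gains nothing: $\max_i[\mathcal M_i(\tau)-m_i]\ge-C\tau^{-1/3}$.*

*(c) Suppose the nodes have equal noise variances and equal initial states, and $\Gamma$ is invariant under a transitive group of node permutations. Then $\mathcal M_i(\tau)\to m$ for all $i$.*

*(d) The errors are shared: $\mathcal C_i(\tau)\ge\mathcal M_i(\tau)-C/\tau$ for all $i$.*

*Proof:* See Appendix D. $\square$

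**Remark 6.1:** Without cooperation, $x_i$ and $z_i$ are independent and $E[x_i]\to0$. Part (d) therefore shows that the rule does not simply turn cooperation off. Where it gains nothing, it produces errors of the non-cooperative size that are strongly correlated with what the node hears.

## VII. Numerical Example

We evaluate (11) for the complete graph with $N=20$, uniform weights $\gamma_{ij}=1/20$, and $\rho=0.01$. These are values of the formula, not simulations. Here
$$J(\chi)=\frac{1+0.9025\rho^2\chi^2}{20}+\frac{19}{20}\cdot\frac{1+0.0025\rho^2\chi^2}{1+\chi}.$$

| $\chi$ | 0 | 1 | 10 | 46 | 200 | 458 |
|---|---|---|---|---|---|---|
| $J(\chi)$ | 1 | 0.525 | 0.137 | 0.080 | 0.235 | 0.999 |

For small step sizes, the best fixed confidence gains about 11 dB, against 13 dB for full diffusion. The adaptive rule gains 0 dB. Condition (13) is restrictive here, requiring roughly $\bar\mu<3.5\times10^{-7}$. Theorem 3(c) gives the same zero gain for every $\bar\mu\in(0,2)$.

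These results do not contradict the adaptive experiment in [1], which has $M=10$ and a finite run. Relation (16) also shows why the loss can be slow to appear. A node whose error stays far below $m$ needs about $2/(\nu\mu^2M\sigma^2)$ iterations to multiply its trust by $e$.

## VIII. Conclusion

With a well-chosen fixed confidence, one bit per iteration delivers almost the full cooperation gain. The mixture rule keeps increasing the trust until that gain is gone. For long filters, the confidence should therefore be set from (10) or (11).

The results assume a fixed network, a constant $w_o$, white Gaussian data and independent projection vectors. Theorem 3 takes $M\to\infty$ before $\tau\to\infty$, whereas Theorems 1 and 2(a) allow either order. We do not claim that the confidence itself converges, and we leave scalar diffusion open.

## Appendix A: Increments and Drifts

Write $\mathcal AF=M\,E_t\Delta F$ for the *drift* of a function $F$ of the state. Let $n_j$ be the unit vector along $y_j'-r_j$, which is nonzero almost surely. Given the past and the current data, the increments $\Delta r_j$ are independent, with mean $gn_j/M$ and mean square $\bar\eta^2/M$. Hence, in every state,
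$$\|\mathcal Az_i\|\le g,\qquad 2g\beta_i-g^2/M\le M E_t\|\Delta z_i\|^2\le\bar\eta^2, \tag{17}$$
$$\mathcal A\|r_j\|^2=2g\,r_j^TE_tn_j+\bar\eta^2,\qquad r_j^Tn_j\le2\|y_j'\|-\|r_j\|. \tag{18}$$
The last inequality follows from $r^Tn=y'^Tn-\|y'-r\|$.

By (8), $D'=(1-\theta)D+\zeta$ with $\zeta=\Delta z-\mu ue$. We have $M\|E_t\zeta\|\le g+\bar\mu\|x\|$ and $ME_t\|\zeta\|^2\le C(1+\|x\|^2)$. Since $0\le\theta\le1$, in every state,
$$\mathcal A\|D\|^2\le-k\|D\|^2+C(1+\|x\|)(1+\|x\|+\|D\|). \tag{19}$$

Let $\Lambda=1+\max_j(\|y_j\|+\|r_j\|)$. When the trusts are bounded, the moments used in Lemma 1 give
$$\begin{aligned}
&\mathcal Ay_i=-\bar\mu y_i+k_iD_i+O(\Lambda/M),\qquad \mathcal Ar_j=gE_tn_j,\\
&ME_t[\Delta y_i^T\Delta y_j]=1_{i=j}\,\bar\mu^2(\sigma_i^2+\|y_i\|^2)+O(\Lambda^2/M),\\
&ME_t[\Delta r_i^T\Delta r_j]=1_{i=j}\,\bar\eta^2+O(1/M),\\
&ME_t[\Delta y_i^T\Delta r_j]=gE_t[\Delta y_i^Tn_j]=O(\Lambda M^{-1/2}).
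\end{aligned} \tag{20}$$
Moreover, the increment of any inner product of these vectors has conditional $L^q$ norm $O(\Lambda^2/M)$ for every $q$. Indeed, $\|u\|^2/M$, $\|c\|^2/M$, and the projections of $u$ and $c$ on a fixed unit vector have bounded moments. For $\|y_i\|^2$ and $\|D_i\|^2$, these estimates require bounds only on $k_i$, $\|y_i\|$ and $\|z_i\|$.

**Lemma 2:** *Fix $\tau$, and suppose $E_t(\Delta F)^2\le C/M^2$ on a set $\mathcal S$ of states. With probability $1-o(1)$, uniformly in the initial state, the following holds. For all $s\le t\le\tau M$ such that the state lies in $\mathcal S$ at times $s,\dots,t-1$,*
$$\Big|F_t-F_s-\frac1M\sum_{l=s}^{t-1}\mathcal AF_l\Big|\le M^{-1/4}. \tag{21}$$
*If, in addition, $\mathcal AF\le-\kappa\le0$ at each of those times with $F>F_*$, then*
$$F_t\le\max\{F_*,\,F_s-\kappa(t-s)/M\}+2M^{-1/4}. \tag{22}$$

*Proof:* The martingale with differences $1_{\mathcal S}(\Delta F-E_t\Delta F)$ has variance at most $C\tau/M$ up to time $\tau M$. Doob's inequality gives (21).

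If $F>F_*$ throughout $[s,t]$, then (22) follows directly. Otherwise, apply (21) from the last time at which $F\le F_*$, and use $|\mathcal AF|\le\sqrt C$ for the first term of the sum. $\square$

## Appendix B: Proof for Theorem 1

Here $k_i=\chi\bar\mu b_i$. Constants $C$ do not depend on $\bar\mu$, and $o(1)$ refers to the long-filter limit at fixed $\bar\mu$. We repeatedly use $\langle\mathcal AF\rangle=\frac MT(EF_T-F_0)$.

*Step 1: Moments.* For an even $q\ge8$, put $Y^q=\max_j\langle\|y_j\|^q\rangle$ and $X^q=\max_j\langle\|r_j\|^q\rangle$. Both are finite. From (20) and the binomial expansion,
$$\mathcal A\|y\|^q\le\frac{q\bar\mu}2\|y\|^{q-2}\big[-(1+2\chi b)\|y\|^2+2\chi b\|y\|\|z\|+\sigma^2\big]+O(\Lambda^q/M). \tag{23}$$
Average (23) at the node attaining $Y$. With $\vartheta=2\chi/(1+2\chi)<1$, Hölder's inequality gives
$$Y^q\le\vartheta Y^{q-1}X+CY^{q-2}+o(1)(1+X^q+Y^q).$$
By Young's inequality, eventually
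$$Y^q\le2\vartheta^qX^q+C. \tag{24}$$

Fix $\vartheta_1\in(\vartheta,1)$ and put $\kappa_1=(1-\vartheta_1)/2$. If $\|y'\|\le\vartheta_1\|r\|$, then $r^Tn\le-\kappa_1\|r\|$. Otherwise $\|r\|<\|y'\|/\vartheta_1$. In both cases,
$$\|r\|^{q-1}r^Tn\le-\kappa_1\|r\|^q+(1+\kappa_1)\vartheta_1^{-q}\|y'\|^q.$$
The increment $\Delta\|r\|^2$ has every conditional $L^p$ norm of order $(1+\|r\|)/M$. Taylor's theorem for $s\mapsto s^{(q+1)/2}$ then yields
$$\mathcal A\|r\|^{q+1}\le(q+1)g\big[-\kappa_1\|r\|^q+(1+\kappa_1)\vartheta_1^{-q}E_t\|y'\|^q\big]+C(1+\|r\|^{q-1}). \tag{25}$$
Since $E_t\|y'\|^q\le\|y\|^q+O(\Lambda^q/M)$, averaging gives, eventually,
$$X^q\le C_*\vartheta_1^{-q}Y^q+C,\qquad C_*=4(1+\kappa_1)/\kappa_1.$$
The constant $C_*$ does not depend on $q$. Choose $q$ with $2C_*(\vartheta/\vartheta_1)^q\le1/2$. Together with (24), this gives $\langle\Lambda^q\rangle\le C$.

Summing (23) and (25) now gives $E\Lambda_T^q\le C(1+T/M)$. Therefore
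$$\langle\mathcal AF\rangle=o(1)\quad\text{whenever } |F|\le C\Lambda^4. \tag{26}$$

*Step 2: Size of the reconstruction error.* Let $\xi_*=\bar\eta^2/(2g)$. By (20), $\mathcal Ay_i=h_i+O(\Lambda/M)$, where
$$h_i=-\bar\mu\sum_j\big(H_{ij}y_j+\chi[\Gamma_C]_{ij}\xi_j\big).$$
The unit vector $n$ points along $\xi+\Delta y$, and $E_t\|\Delta y\|=O(\Lambda M^{-1/2})$. Hence $\xi^TE_tn=\|\xi\|+O(\Lambda M^{-1/2})$, and
$$\mathcal A\|\xi\|^2=-2g(\|\xi\|-\xi_*)+O(\bar\mu\Lambda^2)+O(\Lambda^2M^{-1/2}).$$
Apply (26) to $F=(\|\xi\|^2-\xi_*^2)^2$. With $\omega^2=\langle(\|\xi\|-\xi_*)^2\rangle$, the Cauchy–Schwarz inequality gives $4g\xi_*\omega^2\le C\bar\mu\omega+o(1)$. Thus $\omega\le C\bar\mu+o(1)$.

Put $g_*=g/\xi_*=4/\pi$. The identity $gn-g_*(\xi+\Delta y)=g_*(\xi_*-\|\xi+\Delta y\|)n$ shows that
$$\mathcal Ar_j=g_*\xi_j+\psi_j,\qquad\langle\|\psi_j\|^2\rangle^{1/2}\le C\bar\mu+o(1). \tag{27}$$

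*Step 3: Second moments.* Define
$$\Pi_{ij}=\langle y_i^Ty_j\rangle,\qquad S_{ij}=\langle y_i^T\xi_j\rangle,\qquad Q_{ij}=\langle\xi_i^T\xi_j\rangle,$$
and let $\varsigma=(\mathrm{Tr}\,\Pi)^{1/2}\le C$. We apply (26) to the three kinds of inner product, using (20), (27) and Cauchy–Schwarz. Up to $o(1)$ terms,
$$\begin{aligned}
2g_*Q&=\bar\eta^2I+O(\bar\mu),\\
g_*S&=-\bar\mu\chi\Gamma_CQ+O(\bar\mu\varsigma+\bar\mu^2),\\
H\Pi+\Pi H^T&=\bar\mu\,\mathrm{diag}\{\sigma_i^2+\Pi_{ii}\}-\chi(\Gamma_CS^T+S\Gamma_C^T).
\end{aligned}$$
Substitute the first two equations into the third. Since $\bar\eta^2/g_*^2=(\pi\bar\eta/4)^2$, the result is $\bar\mu$ times the right side of (10), with error $O(\bar\mu\varsigma+\bar\mu^2)+o(1)$.

The eigenvalues of $H$ have real part at least one, so the Lyapunov map is invertible. Hence $\Pi=\bar\mu\Sigma+O(\bar\mu\varsigma+\bar\mu^2)+o(1)$. This first gives $\varsigma^2\le C\bar\mu+o(1)$, and then $\Pi=\bar\mu\Sigma+O(\bar\mu^{3/2})+o(1)$. Finally, $\|x_i\|^2=\|y_i\|^2+O(\Lambda^2/M)$. $\square$

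## Appendix C: Proof for Theorem 2

Fix a node and drop its index. Put $\kappa=(\beta^2-m)/4>0$ and $d_0=\sqrt{m+2\kappa}-\sqrt{m+\kappa}$.

**Lemma 3:** *There is $\tau_1$ such that, for each fixed $\tau$, with probability $1-o(1)$ uniformly in the initial state,*
$$\|z_t\|\le\|z_0\|+(g+\bar\eta^2)t/M+2\quad(0\le t\le\tau M),$$
$$\|z_t\|^2\ge m+2\kappa\quad(\tau_1M\le t\le\tau M).$$

*Proof:* Let $Z=\sqrt{1+\|z\|^2}$. The bound $|\Delta Z|\le\big|\Delta\|z\|^2\big|/Z$ shows that $E_t(\Delta Z)^2\le C/M^2$ in every state. From $2Z\Delta Z=\Delta\|z\|^2-(\Delta Z)^2$ and (17),
$$g(\beta-\|z\|)/Z-O(1/M)\le\mathcal AZ\le g+\bar\eta^2.$$
The left side exceeds a positive constant when $\|z\|^2\le m+3\kappa$. Apply (21) to $Z$, and (22) to $-Z$ with $F_*=-\sqrt{1+m+3\kappa}$. $\square$

**Lemma 4:** *Fix $R_1$. For $R$ sufficiently large, let $n_R=\lfloor RM/(4g+4\bar\eta^2)\rfloor$. Suppose $\|y_0\|\le R_1$, $\|z_0\|\le R/2$ and $k_0\le R$. With probability $1-o(1)$, uniformly over such states,*
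$$\Big|\frac1{n_R}\sum_{t<n_R}\|x_t\|^2-m\Big|\le C\,\frac{\log R}{R},$$
*where $C$ does not depend on $R$.*

*Proof:* By Lemma 3, we may assume $\|z_t\|\le R$ for $t\le n_R$, and $\|z_t\|^2\ge m+2\kappa$ for $\tau_1M\le t\le n_R$. Let
$$\mathcal S=\{\|y\|\le R,\ \|z\|\le R,\ k\le\bar k\}.$$
The constant $\bar k\ge R$ is chosen below. It affects only how large $M$ must be. Define
$$U=\|y\|^2+\frac2\nu\log(R^{-3}+k),\qquad V=U+R^{-3}\|D\|^2.$$

As a function of $\alpha$, the logarithm has derivative $-k\delta/(R^{-3}+k)$ and second derivative at most $1/4$ in absolute value. On $\mathcal S$, we have $E_t(\Delta\alpha)^2=O(M^{-2})$, $\delta=1-O(1/M)$ and $x=y+O(1/M)$. Thus Lemma 2 applies to $U$ and $V$, and
$$\mathcal AU=-\lambda(\|y\|^2-m)+\frac{2R^{-3}k}{R^{-3}+k}\,y^TD+O(1/M).$$
Since $|y^TD|\le2R^2$, for large $M$,
$$\big|\mathcal AU+\lambda(\|y\|^2-m)\big|\le5/R. \tag{28}$$
The last term of (19) is at most $CR^2$ on $\mathcal S$. Hence, for large $R$,
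$$\mathcal AV\le-\lambda(\|y\|^2-m-\kappa)-R^{-3}k\|D\|^2. \tag{29}$$

The right side of (29) never exceeds $\lambda(m+\kappa)$, and it is nonpositive if $\|y\|^2\ge m+\kappa$. If instead $\|y\|^2<m+\kappa$ and $t\ge\tau_1M$, then $\|D\|\ge d_0$. For large $R$, the right side is then nonpositive once $k\ge R^4$. Thus, after time $\tau_1M$, we have $\mathcal AV\le0$ whenever
$$V>V_*=m+\kappa+1+\tfrac2\nu\log(1+R^4).$$

Also, $V_0\le R_1^2+1+\frac2\nu\log(1+R)$. Apply (21) up to time $\tau_1M$ and (22) afterwards. This gives $V_t\le C_1\log R$ up to and including the first exit from $\mathcal S$. Here $C_1\ge2/\nu$ depends on neither $R$ nor $\bar k$. Consequently,
$$\|y_t\|^2\le(C_1+6/\nu)\log R,\qquad k_t\le R^{\nu C_1/2}.$$
Take $\bar k=R^{\nu C_1/2}$. For large $R$, no exit occurs by time $n_R$.

Therefore $|U_t|\le C\log R$ throughout. By (21) and (28),
$$\Big|\frac\lambda M\sum_{t<n_R}(\|y_t\|^2-m)\Big|\le C\log R.$$
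Divide by $\lambda n_R/M$ and use $x=y+O(1/M)$. $\square$

Part (b) of the theorem is Lemma 4 with $R_1=R_0$ and $R=4(g+\bar\eta^2)\tau$.

For part (a), take $T\ge M$. We may assume $\sum_j\mathrm{MSD}_j\le\sum_jm_j$, since otherwise there is nothing to prove. Call a time *active* for our node if $\|x\|^2<m$, $\|z\|\le R/2$ and $k\le R$. We first show that inactive times with $\|x\|^2<m$ are rare.

For large $M$, we have $E_t\|y_j'\|\le\|x_j\|+1$. Averaging (18) gives $\langle\|r_j\|\rangle\le C$ for all $j$. The expected fraction of times with $\|z\|>R/2$ is therefore at most $C/R$.

Next, apply Lemma 3 from time $t-\lceil\tau_1M\rceil$. The expected fraction of times with $\|z_t\|^2<m+2\kappa$ is then at most $o(1)+CM/T$.

Finally, let $F=\sqrt{1+\|D\|^2}$. Concavity of the square root and (19) give
$$\mathcal AF\le-k\|D\|^2/(2F)+C(1+\|x\|^2),$$
so $\langle k\|D\|^2/F\rangle\le C$. If $\|x\|^2<m$ and $\|z\|^2\ge m+2\kappa$, then $\|D\|\ge\|z-x\|\ge d_0$. The expected fraction of such times with $k>R$ is at most $C/R$.

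Now cover the active times by disjoint blocks. Whenever an active time lies in no earlier block, start a block of length $n_R$ there. At that time,
$$y=x-\frac{\theta}{1-\theta}(z-x)$$
has norm at most $\sqrt m+1$ for large $M$. By the Markov property, Lemma 4 applies. Since $m-\|x\|^2\le m$ on its exceptional event, the conditional expected sum of $m-\|x\|^2$ over the block is at most $n_R(C\log R/R+o(1))$.

At most $T/n_R$ blocks start by time $T-n_R$, and a later block contributes at most $mn_R$. Outside the blocks, only the rare times above contribute positively. Hence
$$m-\mathrm{MSD}\le C\log R/R+CRM/T+o(1).$$
Pass to the long-filter limit, sum over the nodes, and let $R\to\infty$. $\square$

The three fraction bounds did not use (5). If $1-\delta$ is bounded below, there are no active times for large $M$. This proves Remark 5.1.

## Appendix D: Proof for Theorem 3

*Step 1: The limit.* In the coordinates $(G,\log k)$, the vector field (14)–(15) is locally Lipschitz wherever all $\|\xi_j\|^2>0$. Let $\Phi$ be the transition matrix of $B$, and let $\Theta$ be the last term of (14). Then
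$$G(\tau)=\Phi(\tau,0)G(0)\Phi(\tau,0)^T+\int_0^\tau\Phi(\tau,s)\Theta(s)\Phi(\tau,s)^Tds. \tag{30}$$
By continuation, $G$ stays positive semidefinite, so we may compute with it as a Gram matrix. From (14),
$$\tfrac{d}{d\tau}\|y\|^2=-\lambda(\|y\|^2-m)+2k\,y^TD, \tag{31}$$
$$\tfrac{d}{d\tau}\|r\|^2\le2g\min\{\|r\|,\,2\|y\|-\|r\|\}+\bar\eta^2. \tag{32}$$
Equations (15) and (31) give (16).

By (32), $\|r_j\|\le C(1+\tau)$. The right side of (31) is negative when $\|y\|>\max\{\|z\|,\sqrt m\}$, so
$$\|y_i(\tau)\|\le\max\Big\{\|y_i(0)\|,\ \sqrt{m_i},\ \sup_{s\le\tau}\|z_i(s)\|\Big\}. \tag{33}$$
By (16), $\log k_i\le C(1+\tau)$. By (15),
$$\tfrac{d}{d\tau}(1/k_i)=\nu\,y_i^T(z_i-y_i)\le\nu\|z_i\|^2/4, \tag{34}$$
so $1/k_i\le C(1+\tau)^3$. Finally,
$$\tfrac{d}{d\tau}\|\xi\|^2\ge\bar\eta^2-2\|\xi\|\,(g+\bar\mu\|y\|+k\|D\|)$$
keeps $\|\xi\|$ away from zero on bounded intervals. The solution therefore exists for all $\tau$.

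Take a small compact neighborhood of the trajectory on $[0,\tau]$. There $E_tn_j=\xi_j/\|\xi_j\|+O(M^{-1/2})$. By (8) and (20), the drift of $(G,\log k)$ equals the vector field up to $O(M^{-1/2})$. Lemma 2 and Gronwall's inequality give uniform convergence in probability. Since $x=y+O(1/M)$,
$$\mathcal M_i(\tau)=\frac1\tau\int_0^\tau\|y_i\|^2ds,\qquad \mathcal C_i(\tau)=\frac1\tau\int_0^\tau y_i^Tz_i\,ds.$$

*Step 2: Parts (a) and (d).* Integrating (16) gives
$$\lambda\tau\,[m_i-\mathcal M_i(\tau)]=W_i(\tau)-W_i(0). \tag{35}$$
The bound on $1/k_i$ gives $W_i(\tau)\ge-C\log(2+\tau)$, which proves (a). Integrating the equality in (34) and using $1/k_i(\tau)>0$ proves (d).

*Step 3: Part (b).* By (32), $\frac{d}{d\tau}\|r\|^3\le C(1+\|y\|^2)$. By (a), $\int_0^\tau\|y\|^2ds\le C\tau$. Together with (33), this gives a constant $C_1$ such that, for large $\tau$,
$$\|r_j(s)\|^2,\ \|y_j(s)\|^2\le C_1\tau^{2/3}\qquad\text{for all } j \text{ and } s\le\tau. \tag{36}$$
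Put
$$C_2=8NC_1/\bar\eta^2,\qquad \tau_*=C_2\tau^{2/3},\qquad C_3=C_1+2C_2\lambda\max_im_i+2/\nu.$$
By (35), it suffices to show that $\min_iW_i(\tau)\le C_3\tau^{2/3}$ for large $\tau$.

Suppose not. Since $\dot W_i\le\lambda m_i$, (36) implies that every $k_i$ is at least $k_*=\exp(\tau^{2/3})$ on $[\tau-2\tau_*,\tau]$. On this interval, (14) gives
$$\tfrac{d}{ds}\|D_j\|^2\le-2k_*\|D_j\|^2+C\tau^{2/3},\qquad \tfrac{d}{ds}\|z_j-r_j\|^2\ge\bar\eta^2-4g\|z_j-r_j\|.$$
The second inequality uses $p_{jj}=0$. For large $\tau$, it follows that on $[\tau-\tau_*,\tau]$,
$$\|D_j\|\le\frac{\bar\eta^2}{16g},\qquad \|z_j-r_j\|\ge\frac{\bar\eta^2}{8g}.$$
Since $\xi_j=z_j-r_j-D_j$, we get $\Omega_{jj}\le32/\pi$ there.

Let $\ell(s)$ be the row of $\Phi(\tau,\tau-s)$ that corresponds to $r_1$. It satisfies $d\ell/ds=\ell B(\tau-s)$. It is nonnegative because the off-diagonal entries of $B$ are nonnegative. Let $\ell_y$ and $\ell_r$ be the sums of its entries over the $y$ and $r$ coordinates. Then $\ell_y(0)=0$, $\ell_r(0)=1$, and, for $s\le\tau_*$,
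$$\tfrac{d}{ds}(\ell_y+\ell_r)=-\bar\mu\ell_y,\qquad \tfrac{d}{ds}\ell_y\le-k_*\ell_y+32/\pi.$$
Thus $\ell_y\le32/(\pi k_*)$, and
$$\ell_r\ge1-\frac{32(1+\bar\mu\tau_*)}{\pi k_*}\ge\frac12.$$
By (30) and Cauchy–Schwarz,
$$\|r_1(\tau)\|^2\ge\frac{\bar\eta^2}{N}\int_0^{\tau_*}\ell_r^2\,ds\ge\frac{\bar\eta^2\tau_*}{4N}=2C_1\tau^{2/3}.$$
This contradicts (36) and proves (b).

*Step 4: Part (c).* The permutations preserve (14), (15) and the initial condition. By uniqueness, they preserve the solution, so all $\mathcal M_i(\tau)$ coincide. Parts (a) and (b) then give the limit. $\square$
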